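# Learning Prescriptive Trees from Leaf Averages When Only One Optimal Tree Removes Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a treatment assignment tree of depth $d$ from observational data with finitely many covariate values, bounded outcomes, conditional exchangeability, and overlap. Scoring trees by their leaf averages is justified when *every* feasible tree removes confounding, and Jo, Aghaei, Gómez, and Vayanos showed that it can fail otherwise. We determine the price of assuming only that *one* unknown optimal tree removes confounding, even after $d$ further levels of splitting. *1)* A max–min rule over leaf averages of depth $2d$ is then asymptotically exact, with no propensity or outcome model. *2)* No rule that uses only leaf statistics of depth $2d-1$ is exact. *3)* Take $L=2^d$ binary features, two treatments, propensities of at least $0.1$, and residual confounding of at most $\varepsilon/4$. For large $L$ and $e^{-L}\le\varepsilon\le0.01$, the minimax sample size for regret $\varepsilon$, over all algorithms, is $\Theta\big(L\log L/\varepsilon^2+L^2/(\varepsilon\log L)\big)$. The nearly quadratic term disappears when propensities are known. When residual confounding is exactly zero, we prove a lower bound of order $L^{5/4}$ and leave the sharp exponent open.

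## 1. Introduction

A prescriptive tree divides a population into a few groups and gives each group one treatment. The simplest way to score such a tree is to average, in each leaf, the outcomes of those who happened to receive the prescribed treatment. The methods of Kallus (2017) and Bertsimas et al. (2019) are built on this score. It requires no auxiliary model, and a stakeholder can verify it from a table of counts and means.

Jo et al. (2021), who call these two methods K-PT and B-PT, point out that they presuppose that all feasible trees are free of confounding. They give examples in which the methods choose the wrong tree even with infinite data. They then propose formulations that are asymptotically exact if the propensity score or the outcome regression is estimated consistently.

In both of their examples, the optimal tree is itself free of confounding. It is scored correctly, and it loses because a rival is overrated. This suggests asking whether "all trees" can be weakened to "one optimal tree," and at what cost. We show that it can, and that the cost is a doubling of the depth at which trees are evaluated.

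### 1.1. Problem Statement

The covariates $X$ take values in a product $\mathcal X$ of $F$ finite ordered sets. The treatment $K$ takes values in a finite set $\mathcal K$, the potential outcomes $Y(k)$ lie in $[0,1]$, and $Y=Y(K)$. We observe $I$ independent copies of $(X,K,Y)$. Let
$$\mu(k,x):=\mathbb P(K=k\mid X=x),\qquad \nu_k(x):=\mathbb E[Y(k)\mid X=x].$$
Throughout, $Y(k)$ is independent of $K$ given $X$, and $\mu\ge\eta>0$. Both $\mu$ and $\nu$ are unknown.

Let $\Pi_d$ be the set of trees of depth at most $d$ with tests $x_f\le\theta$ and a treatment at each leaf. Trees with different partitions are distinct, even if they prescribe the same treatments. Each leaf is a *box*, that is, a product of intervals. The value of $\pi$ is $Q(\pi):=\mathbb E[Y(\pi(X))]$. Its *regret* is $v^\star-Q(\pi)$, where $v^\star:=\max_{\pi\in\Pi_d}Q(\pi)$.

### 1.2. Background on Leaf Averages

In a box $C$ of positive probability, the leaf average estimates $y_k(C):=\mathbb E[Y\mid K=k,X\in C]$. Its bias is
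$$y_k(C)-\mathbb E[Y(k)\mid C]=\frac{\operatorname{Cov}(\mu(k,X),\nu_k(X)\mid C)}{\mathbb E[\mu(k,X)\mid C]}.\tag{1}$$
Jo et al. identify the following condition as the one on which K-PT and B-PT rest.

**Assumption 1 (all trees).** In every leaf of every $\pi\in\Pi_d$, the treatment $K$ is independent of $X$.

To weaken it, define the bias of a partition $\mathcal R$ into boxes as
$$b(\mathcal R):=\sum_{C\in\mathcal R}\mathbb P(C)\max_k\big|y_k(C)-\mathbb E[Y(k)\mid C]\big|,$$
omitting boxes of probability zero. A *refinement* of $\pi$ is a partition obtained by growing a tree of depth at most $d$ below each leaf of $\pi$. The *residual confounding* $\beta(\pi)$ is the largest value of $b(\mathcal R)$ over these refinements.

**Assumption 2 (one tree, tolerance $\delta$).** Some $\pi^\circ\in\Pi_d$ satisfies $Q(\pi^\circ)=v^\star$ and $\beta(\pi^\circ)\le\delta$.

By (1), Assumption 1 implies Assumption 2 with $\delta=0$. The learner is not told $\pi^\circ$, and other trees may be badly confounded.

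### 1.3. Related Works

**Learning prescriptive trees.** The guarantees of Jo et al. (2021), Athey and Wager (2021), and Zhou et al. (2023) require accurate estimates of $\mu$ or $\nu$. Assumption 2 allows both functions to be arbitrarily complicated (Section 2). Kallus and Zhou (2018) also learn trees by a worst-case criterion, over a user-specified model of unobserved confounding. Our worst case is over rival trees, in the spirit of estimation by pairwise tests (Birgé 2006).

**Discrete confounders.** For an average treatment effect with $M$ known strata, Zeng et al. (2024) prove an error lower bound of order $I^{-1/2}+M/(I\log I)$. Tan and Syrgkanis (2026) report a matching polynomial estimator. Choo et al. (2024) search for small adjustment sets by conditional independence tests, with sample bounds that grow with $\sqrt{|\mathcal X|}$.

Our upper bound depends only logarithmically on $F$. Our lower bound is nearly *quadratic* in the number of leaves that remove confounding, whereas the bound for known strata is nearly linear in the number of strata.

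We borrow Chebyshev bias correction and moment matching from Wu and Yang (2019) and the works above. Canonne et al. (2022) showed that a small tolerance can make distribution testing almost as costly as estimation, and our construction exploits the same effect.

**Criteria for the absence of confounding.** It is classical that confounding vanishes when the covariates separate suitably into a treatment block and an outcome block (see Greenland et al. 1999). Geng et al. (2001) study converses when every pooling of subpopulations is unconfounded. Proposition 1 is a converse for boxes. Its factorization argument resembles one in Garrabrant (2021).

### 1.4. Contributions

*(a)* We give a rule based on leaf averages of depth $2d$ that returns a tree of depth at most $d$. Under Assumption 2, its regret is at most $2\delta$ plus an explicit sampling error (Theorem 1). We also characterize the leaves in which no further split creates bias (Proposition 1).

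*(b)* We show that leaf statistics of depth $2d-1$ do not suffice, even with infinite data and $\delta=0$ (Theorem 2). In particular, no penalty computed from the leaves makes K-PT exact under Assumption 2.

*(c)* Our main result concerns all algorithms. With $2^d$ binary features, two treatments, $\eta=0.1$, and $\delta=\varepsilon/4$, we determine the sample size for regret $\varepsilon$ up to constants, for large $d$ and $e^{-2^d}\le\varepsilon\le0.01$ (Theorem 3). At fixed $\varepsilon$ it is of order $4^d/d$, against $d\,2^d$ with known propensities.

Section 2 examines Assumption 2, Section 3 presents the rule, and Section 4 gives the lower bounds. The proofs are collected in the Electronic Companion.

## 2. Trees That Remove Confounding

The following result says exactly when a leaf stays unbiased under all further splitting.

**Proposition 1.** *Fix a treatment $k$ and a box $B$ of positive probability. The bias (1) vanishes on every box $C\subseteq B$ of positive probability if and only if there is a set $S$ of features such that, conditionally on $X\in B$:*

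1. *$X_S$ and $X_{S^c}$ are independent;*
2. *$\mu(k,X)$ is almost surely a function of $X_S$;*
3. *$\nu_k(X)$ is almost surely a function of $X_{S^c}$.*

Hence $\beta(\pi)=0$ whenever every leaf of $\pi$ admits such a set for every treatment. The set may change from leaf to leaf.

The choice $S=\emptyset$ is the condition of Kallus (2017), now imposed on a single tree. The choice $S^c=\emptyset$ makes mean outcomes constant in the leaf, which is what the variance penalty of B-PT encourages. Between these extremes, $\mu$ and $\nu$ may be arbitrary functions of large blocks of features.

## 3. Proposed Formulation

### 3.1. A Max–Min Rule

The *overlay* $\pi\vee\pi'$ is the partition formed by intersecting the leaves of $\pi$ with those of $\pi'$. It has at most $4^d$ cells and is a refinement of both trees. We score each tree on its least favorable overlay.

For a cell $C$ of a refinement $\mathcal R$ of $\pi$, let $n_C$ be the number of observations in $C$. Let $N_C$ count those that received the treatment $\pi(C)$, and let $\widehat Y_C$ be their mean outcome, or zero if $N_C=0$. For an integer $m\ge1$, define
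$$\widehat Q_m(\pi,\mathcal R):=\frac1I\sum_{C\in\mathcal R}\big[n_C-(n_C-N_C)\,g_m(N_C)\big]\widehat Y_C,\qquad g_m(j):=\frac{(-1)^j}{j+1}\prod_{i=1}^j\frac{m^2-i^2}{m(2i+1)}.\tag{2}$$
Here $g_m(0)=1$, and $g_m(j)=0$ for $j\ge m$. Thus $\widehat Q_1$ is the K-PT score computed on $\mathcal R$. Larger values of $m$ reweight only the cells with fewer than $m$ usable observations, and serve to remove a logarithmic factor from the sample size. Our rule is
$$\hat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi_d}\ \min_{\pi'\in\Pi_d}\ \widehat Q_m(\pi,\pi\vee\pi').\tag{3}$$

To see why it works, suppose that $\delta=0$ and ignore sampling error. No tree is overrated, because the minimum includes $\pi'=\pi^\circ$. The tree $\pi^\circ$ is not underrated, because all its overlays are unbiased.

**Example 1.** In the first example of Jo et al., the optimal tree splits on illness and has value $0.6$. K-PT prefers a split on noise, which it scores at $0.9$ although its value is $0.5$. Rule (3) also evaluates the noise split on its overlay with the illness split. Its score falls to at most $0.5$, while the optimal tree keeps its score of $0.6$. ∎

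### 3.2. Analysis of the Rule

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\alpha\in(0,1)$ and $t:=\log(30I|\Pi_d|^2/\alpha)$. With probability at least $1-\alpha$, every $\pi\in\Pi_d$ satisfies*
$$Q(\hat\pi)\ \ge\ Q(\pi)-2\beta(\pi)-c\left(\sqrt{\frac{t}{\eta I}}+\frac{4^d}{\eta mI}+\frac{me^{m/2}\,(2^d\sqrt t+t)}{\eta I}\right).\tag{4}$$
*In particular, if $m$ is fixed and Assumption 2 holds with $\delta=0$, then with probability one $\hat\pi$ is optimal for all large $I$.*

If $H$ tests are available, then $|\Pi_d|\le(H+|\mathcal K|)^{2^{d+1}}$. The number of features therefore enters (4) only through its logarithm.

For computation, one can take the minimum in (3) over all refinements of $\pi$. Both optimizations then separate over cells. They can be solved by dynamic programming over boxes defined by at most $2d$ tests, as for other separable tree objectives (van der Linden et al. 2023). The proof of Theorem 1 applies to this variant with $|\Pi_d|^{2^d+1}$ in place of $|\Pi_d|^2$.

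## 4. Lower Bounds

### 4.1. The Depth of the Leaf Statistics

The *tables of order $\ell$* of a population are the joint laws of $(X_S,K,Y)$ for all sets $S$ of at most $\ell$ features. They determine the probability of every leaf of every tree of depth $\ell$, and the law of $(K,Y)$ in it. With infinite data, K-PT and B-PT use only tables of order $d$, and (3) uses only tables of order $2d$.

**Theorem 2.** *For every $d\ge1$ and $\rho\in(0,1)$, there are two populations with $2d$ binary features, two treatments, binary outcomes, and $\eta=(1-\rho)/2$ such that:*

1. *the first is a trial randomized by a fair coin;*
2. *in the second, both mean outcomes are constant on each leaf of an optimal tree in $\Pi_d$;*
3. *their tables of order $2d-1$ coincide;*
4. *the regrets of any policy in the two populations sum to at least $\rho/12$.*

Both populations satisfy Assumption 2 with $\delta=0$. Every rule based on tables of order below $2d$ therefore has worst-case expected regret at least $\rho/24$. This holds even if the rule randomizes or returns a deeper tree.

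Plain K-PT, with infinite data, matches this bound up to a constant. Indeed, conditioning on $K=k$ within a box multiplies the law of $X$ by a density of at least $(1-\rho)/(1+\rho)$, so no tree is overrated by more than $2\rho$. Since $\pi^\circ$ is scored correctly, the regret of K-PT is at most $2\rho$. The best worst-case regret is thus $\Theta(\rho)$ at every order from $d$ to $2d-1$, and it drops to zero at order $2d$.

### 4.2. The Sample Size

The term $4^d$ in (4) counts the cells of an overlay. An algorithm that works with individual records, for example by fitting $\mu$ and $\nu$, might hope to avoid it.

Consider the populations with $F=2^d$ binary features, two treatments, and $\eta=1/10$ that satisfy Assumption 2 with tolerance $\delta$. Let $I^\star(d,\varepsilon,\delta)$ be the least sample size at which some algorithm, possibly randomized, returns a tree in $\Pi_d$ of regret at most $\varepsilon$ with probability at least $0.99$ in each of them.

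**Theorem 3.** *There is an absolute constant $d_0$ such that the following hold for $d\ge d_0$ and $e^{-2^d}\le\varepsilon\le1/100$, with absolute implied constants.*

*(a) The minimax sample size at tolerance $\varepsilon/4$ is*
$$I^\star(d,\varepsilon,\varepsilon/4)=\Theta\left(\frac{d\,2^d}{\varepsilon^2}+\frac{4^d}{d\,\varepsilon}\right),$$
*and rule (3) with $m=\lceil d/2\rceil$ attains it.*

*(b) If $2^{-d/4}\varepsilon\le\delta\le\varepsilon$, then $I^\star(d,\varepsilon,\delta)=\Omega\big((\delta/\varepsilon)^{3/2}\,4^d/(d\varepsilon)\big)$.*

*(c) At tolerance zero, $I^\star(d,\varepsilon,0)\ge2^{5d/4}/20$.*

When $\mu$ is known, Hoeffding's inequality and a union bound show that inverse propensity weighting needs only $O(d2^d/\varepsilon^2)$ observations. The second term in (a) is therefore the price of not knowing the historical policy. For the formulations of Jo et al., the theorem bounds from below the total data used to fit $\hat\mu$, $\hat\nu$, and the tree, whichever estimators are chosen.

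The lower bounds rest on an ambiguity. Suppose that a binary signal affects only the treatment in half of many small strata, and only the outcome in the other half. Until the strata are resolved, the signal looks like an ordinary confounder. We arrange the strata so that one tree removes confounding under the first explanation and another tree does so under the second. The two explanations call for different treatments, and the strata are nearly as numerous as the cells in the overlay of the two trees. The splits of the first tree serve only to remove confounding: all its leaves prescribe the same treatment.

## 5. Summary

The requirement that all trees remove confounding can be replaced by the requirement that one optimal tree does so under further splitting. Leaf statistics of depth $2d$ then suffice, and those of depth $2d-1$ do not. In the setting of Theorem 3(a), the sample size at fixed accuracy is of order $L^2/\log L$ for trees with $L$ leaves. For tolerance exactly zero our bounds do not match: the exponent of $L$ lies between $5/4$ and $2$.

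# Electronic Companion

Below, $c$ denotes a positive absolute constant that may change from line to line.

## EC.1. Proof of Proposition 1

Conditioning on a box preserves the independence of $X_S$ and $X_{S^c}$, so the three conditions are sufficient.

For necessity, write $\mu=\mu(k,\cdot)$ and $\nu=\nu_k+1$. Both are positive, and the shift does not affect covariances. For each feature $f$, introduce a vector $z_f$ of indeterminates indexed by the levels of $f$ in $B$. For a function $h$, set
$$Z_h:=\sum_{x\in B}\mathbb P(x)\,h(x)\prod_f z_{f,x_f}.$$
The polynomial $Z_1Z_{\mu\nu}-Z_\mu Z_\nu$ is a quadratic form in each $z_f$. By hypothesis, it vanishes whenever every $z_f$ is the indicator vector of an interval.

A quadratic form $\sum_{i\le j}a_{ij}z_iz_j$ that vanishes on all interval indicators is zero, by induction on $j-i$. Applying this to one feature at a time gives the polynomial identity
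$$Z_1Z_{\mu\nu}=Z_\mu Z_\nu.$$

Let $D$ be a greatest common divisor of $Z_1$ and $Z_\mu$. Write $Z_1=RD$ and $Z_\mu=R'D$ with $R,R'$ coprime. Then $RZ_{\mu\nu}=R'Z_\nu$, so $Z_\nu=RD'$ for some polynomial $D'$.

Each of $Z_1,Z_\mu,Z_\nu$ is homogeneous of degree one in each $z_f$, and factors of homogeneous polynomials are homogeneous. Hence there is a set $S$ such that $R,R'$ have degree one in $z_f$ for $f\in S$ and degree zero otherwise, while the reverse holds for $D,D'$. Comparing coefficients, denoted by brackets, gives for $x\in B$
$$\mathbb P(x)=R[x_S]\,D[x_{S^c}],\qquad \mathbb P(x)\mu(x)=R'[x_S]\,D[x_{S^c}],\qquad \mathbb P(x)\nu(x)=R[x_S]\,D'[x_{S^c}].$$
The first identity gives independence. Dividing the other two by the first gives the remaining conditions. ∎

## EC.2. Proof of Theorem 1

**Lemma EC.1.** *We have $|g_m|\le e^{m/2}$. If $N$ is Poisson with mean $\lambda$, then $\lambda\,|\mathbb Eg_m(N)|\le2/m$.*

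*Proof.* The definition gives $|g_m(j)|\le(m/2)^j/j!\le e^{m/2}$. The Chebyshev polynomial $T_m$ has derivatives $T_m^{(j)}(1)=\prod_{i=0}^{j-1}(m^2-i^2)/(2i+1)$. Taylor expansion at $1$ therefore yields
$$\lambda\,\mathbb Eg_m(N)=\lambda e^{-\lambda}\sum_j g_m(j)\frac{\lambda^j}{j!}=\frac{e^{-\lambda}}m\big(1-T_m(1-\lambda/m)\big).$$
For $\lambda\le2m$ we have $|T_m(1-\lambda/m)|\le1$. For $\lambda>2m$ we have $|T_m(1-\lambda/m)|\le(2\lambda/m)^m\le e^\lambda$. ∎

**Step 1: decomposition.** Fix $\pi$ and an overlay $\mathcal R=\pi\vee\pi'$. Write $y_C:=y_{\pi(C)}(C)$ and $Q(\pi,\mathcal R):=\sum_C\mathbb P(C)y_C$, so that
$$|Q(\pi,\mathcal R)-Q(\pi)|\le b(\mathcal R).\tag{EC.1}$$
Suppose for now that the number of observations is Poisson with mean $I$, and keep the factor $1/I$ in (2). The cells are then independent, and so are $N_C$ and $n_C-N_C$.

When $N_C=0$, the coefficient of $\widehat Y_C$ in (2) is zero, so we may redefine $\widehat Y_C:=y_C$. With this convention, $\widehat Y_C$ has mean $y_C$ given all the counts.

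Call $C$ *sparse* if $N_C<\max\{m,\eta n_C/2\}$. Since $g_m(N_C)=0$ in the other cells, $I\widehat Q_m(\pi,\mathcal R)=W_1+W_2+W_3$, where
$$W_1:=\sum_Cn_Cy_C,\qquad W_2:=\sum_{C\text{ not sparse}}n_C(\widehat Y_C-y_C),\qquad W_3:=\sum_CR_C,$$
$$R_C:=\mathbf 1[C\text{ sparse}]\Big(n_C(\widehat Y_C-y_C)-(n_C-N_C)g_m(N_C)\widehat Y_C\Big).$$

**Step 2: concentration.** By Bernstein's inequality for Poisson variables, outside an event of probability $3e^{-t}$,
$$|W_1-IQ(\pi,\mathcal R)|\le c(\sqrt{It}+t)\qquad\text{and}\qquad\sum_Cn_C\le c(I+t).$$

Given the counts, $W_2$ is a sum of independent centered terms. Their squared ranges add up to at most $\sum_{C\text{ not sparse}}n_C^2/N_C\le(2/\eta)\sum_Cn_C$. By Hoeffding's inequality, $|W_2|\le c\sqrt{t(I+t)/\eta}$ outside a further event of probability $2e^{-t}$.

For $W_3$, overlap gives $\mathbb E[n_C-N_C]\le\mathbb E[N_C]/\eta$. Lemma EC.1 then implies
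$$|\mathbb ER_C|=y_C\,\mathbb E[n_C-N_C]\,|\mathbb Eg_m(N_C)|\le\frac2{\eta m}.$$
Moreover, $|R_C|\le2e^{m/2}n_C\mathbf 1[C\text{ sparse}]$. Given $n_C$, the count $N_C$ is binomial with success probability at least $\eta$. For $z\ge2m/\eta$, Chernoff's bound gives
$$\mathbb P(n_C\ge z,\ C\text{ sparse})\le e^{-\eta z/8}.$$
Thus $R_C$ has subexponential norm at most $cme^{m/2}/\eta$. There are at most $4^d$ cells. By Bernstein's inequality for subexponential variables (Vershynin 2018, Theorem 2.8.1), outside an event of probability $2e^{-t}$,
$$|W_3|\le\frac{2\cdot4^d}{\eta m}+\frac{cme^{m/2}}{\eta}\big(2^d\sqrt t+t\big).$$

Altogether, $|\widehat Q_m(\pi,\mathcal R)-Q(\pi,\mathcal R)|\le\Delta$ except with probability $7e^{-t}$, where $\Delta$ is a constant multiple of the expression in parentheses in (4).

**Step 3: conclusion.** A Poisson variable of mean $I$ equals $I$ with probability at least $1/(e\sqrt I)$. Conditioning on this event and taking a union bound, the estimate holds for all pairs $(\pi,\pi')$ in the original sample, except with probability $7e\sqrt I\,|\Pi_d|^2e^{-t}\le\alpha$.

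Every overlay with $\pi$ is a refinement of $\pi$. By (EC.1) and (3),
$$\begin{aligned}Q(\hat\pi)&\ge\widehat Q_m(\hat\pi,\hat\pi\vee\pi)-\beta(\pi)-\Delta\\&\ge\min_{\pi'}\widehat Q_m(\pi,\pi\vee\pi')-\beta(\pi)-\Delta\ \ge\ Q(\pi)-2\beta(\pi)-2\Delta.\end{aligned}$$
This proves (4). For the last assertion, take $\pi=\pi^\circ$ and $\alpha=I^{-2}$, and use the Borel–Cantelli lemma and the finiteness of $\Pi_d$. ∎

## EC.3. Proof of Theorem 2

Let $X$ be uniform on $\{-1,1\}^{2d}$. Let $\phi$ be the product of its first $d$ coordinates and $\psi$ the product of its last $d$. For $k\in\{0,1\}$, put $\sigma_k:=2k-1$, and set
$$\gamma_1:=\frac1{2(1+\rho)},\qquad\gamma_0:=\frac{2-\rho}{2+\rho}\,\gamma_1,\qquad\tau:=\frac{\gamma_1-\gamma_0}2=\frac{\rho}{2(1+\rho)(2+\rho)}\ge\frac\rho{12}.$$
Outcomes are Bernoulli, with the following parameters.

| Population | $\mu(k,x)$ | $\nu_k(x)$ |
|---|---|---|
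| First | $1/2$ | $1/2+\gamma_k(\psi+\sigma_k\rho\phi)$ |
| Second | $(1+\sigma_k\rho\phi\psi)/2$ | $1/2+\gamma_k\psi$ |

All entries lie in $[0,1]$. Passing from the first population to the second adds $\sigma_k\rho\phi\psi/2$ to $\mathbb P(K=k\mid x)$ and $\sigma_k\rho\phi\psi/4$ to $\mathbb P(K=k,Y=1\mid x)$. Averaging over any one coordinate annihilates $\phi\psi$. Hence the tables of order $2d-1$ coincide.

The effect $\nu_1-\nu_0$ equals $2\tau\psi+4\tau\phi$ in the first population and $2\tau\psi$ in the second. The best of all policies therefore treats when $\phi=1$ in the first, and when $\psi=1$ in the second. Both are trees of depth $d$, and $\psi$ is constant on the leaves of the latter.

On the event $\phi\ne\psi$, which has probability $1/2$, the two effects have opposite signs and magnitude $2\tau$. Any decision there loses $2\tau$ in one of the populations. The regrets therefore sum to at least $\tau$. ∎

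## EC.4. Proof of Theorem 3

We describe a common construction, prove (c) and (b), and deduce (a). Throughout, $d$ is large.

### EC.4.1. The Construction

Features take values in $\{-1,1\}$. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under the uniform law. Fix an integer $1\le r\le d$. The features include:

- a *row* $a$ of $d$ or $d-1$ bits;
- an *address* $v$ of $d-r$ bits;
- a separate block of $r$ *data bits* for each of the $2^{d-r}$ addresses.

Features that are given no role are independent noise. The *signal* $s(x)$ is the product of the data bits in block $v$. The *address tree* reads $v$ and then block $v$. It has depth $d$ and determines $s$.

A *stratum* is a pair $(a,v)$, and $M$ is the number of strata. Each stratum has a weight $u\ge1$. The law of $X$ has density $u/\bar u$ with respect to $\mathbb P_0$, where $\bar u:=\mathbb E_0u$.

We take $Y(0)\equiv1/6$ and $Y(1)$ Bernoulli. Each point $x$ has one of three types.

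| Type | $\mu(1,x)$ | $\nu_1(x)$ |
|---|---|---|
| $+1$ | $1/2+2s/5$ | $1/2$ |
| $-1$ | $1/2$ | $(1+s)/2$ |
| $0$ | $1/2+s/5$ | $19/28$ if $s=1$, and $1/12$ if $s=-1$ |

The products $\mu\nu_1$ are $1/4+s/5$, $1/4+s/4$, and $1/4+9s/40$, respectively. Let $\Lambda_+,\Lambda_-,\Lambda_0$ be the corresponding laws of $(s,K,Y)$ with $s$ uniform. Then
$$\Lambda_0=\tfrac12(\Lambda_++\Lambda_-).\tag{EC.2}$$

**Lemma EC.2.** *Let $X$ be uniform, and let $B$ be a box that fixes no address or data bit. Suppose that on $B$ the type is $\pm1$ and depends only on $v$. In any box $C\subseteq B$ that fixes at most $d$ further features, the bias (1) has magnitude at most $2\cdot4^{-r}$. It is zero if $r>d/2$.*

*Proof.* Treatment $0$ has no bias. Suppose that $C$ leaves $j$ address bits free. It then fixes at most $r+j$ data bits. Among the $2^j$ compatible addresses, let $n_+$ and $n_-$ count those of types $+1$ and $-1$ whose blocks are completely fixed. Then $n_++n_-\le1+j/r$. At every other address, $s$ has conditional mean zero.

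Since $(\mu-\frac12)(\nu_1-\frac12)=0$ pointwise,
$$|\operatorname{Cov}(\mu,\nu_1\mid C)|=\big|\mathbb E[\mu-\tfrac12\mid C]\big|\cdot\big|\mathbb E[\nu_1-\tfrac12\mid C]\big|\le\tfrac15\,n_+n_-4^{-j}.$$
If $j<r$, then $n_+n_-=0$. This is always the case when $r>d/2$, because $j\le d-r$. If $j\ge r$, then $n_+n_-4^{-j}\le(j2^{-j}/r)^2\le4^{-r}$. Dividing by $\mathbb E[\mu\mid C]\ge1/10$ completes the proof. ∎

A *test set of sign $\sigma$* is a nonempty set $E=C\cap\{s=\sigma\}$, where $C$ fixes at most $d$ features. There are at most $2(2F+1)^d=e^{O(d^2)}$ test sets.

**Lemma EC.3.** *For every test set $E$, each stratum has probability at most $2^{r+2-d}$ under $\mathbb P_0(\cdot\mid E)$.*

*Proof.* Let $C$ fix $i$ row bits, $j$ address bits, and $l$ data bits, with $i+j+l\le d$. The condition $s=\sigma$ excludes at most $l$ of the $2^{d-r-j}$ compatible addresses, and at least one remains. So at least $2^{d-r-j}/(l+1)\ge2^{d-r-j-l}$ remain. There are at least $2^{d-1-i}$ compatible rows. Hence $E$ meets at least $2^{d-1-r}$ strata, and their conditional probabilities differ by a factor of at most two. ∎

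**Reduction to testing.** Put $G:=u\,(\nu_1-1/6)$, so that $Q(\pi)=1/6+\mathbb E_0[\pi G]/\bar u$. For a population with $\bar u\le1.01$, we use two terms.

- It is *A-regular* if $\mathbb E_0[G\mid E]\ge1/13$ for every test set $E$.
- It is *B-regular* if $\sigma\,\mathbb E_0[G\mid E]\ge1/13$ for every test set $E$, where $\sigma$ is the sign of $E$.

Split each leaf of a tree $\pi\in\Pi_d$ according to $s$. In an A-regular population, this shows that treating everyone is optimal and that $\pi$ has regret at least $\mathbb P_0(\pi=0,s=-1)/(13\bar u)$. In a B-regular population, the address tree that treats when $s=1$ is optimal, and $\pi$ has regret at least $\mathbb P_0(\pi=1,s=-1)/(13\bar u)$.

These two probabilities sum to $1/2$. Given a tree of regret at most $1/100$, checking whether $\mathbb P_0(\pi=0,s=-1)\ge1/4$ therefore tells which kind of population generated the data.

It thus suffices to construct two priors, A and B, with the following properties.

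1. With probability at least $0.9$, each prior gives a population that is regular of its own kind and satisfies Assumption 2.
2. The laws of the sample under the two priors are within total variation distance $1/2$.

Indeed, a successful learner would force that distance to be at least $2(0.9)(0.99)-1>1/2$.

For checking regularity, we record the means of $G(x)$ when $u=1$. If the type is $\pm1$ by a fair coin, the mean is $7/12$ for $s=1$ and $1/12$ for $s=-1$. If the type is $0$, the values are $43/84$ and $-1/12$. A deviation of at most $0.006$ from these *ideal values* preserves regularity, since $1/12-1/13>0.006$.

### EC.4.2. Proof of Part (c)

Take $r=\lfloor d/2\rfloor+1$, rows of $d-1$ bits, and $u\equiv1$. Put $J:=2^{d-1}$ and $V:=2^{d-r}\ge2^{d/2-1}$, so that $M=JV$. Designate $J$ further features $z_1,\dots,z_J$. For large $d$, at most $2^d$ features have been used.

Under prior B, every point has type $0$. This population is B-regular. Both mean outcomes are constant on the leaves of the address tree, so Assumption 2 holds with $\delta=0$.

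Under prior A, draw independent uniform signs $\xi(a,v)$ and independent uniform indices $f(a)\in\{1,\dots,J\}$. Give $x$ the type $\xi(a,v)z_{f(a)}$. Consider the tree that reads $a$, then reads $z_{f(a)}$, and treats everyone. It has depth $d$, and its residual confounding is zero by Lemma EC.2.

Given $f$, the quantity $\mathbb E_0[G\mid E]$ is a weighted average of independent bounded terms, one per stratum, and its mean is the ideal value. By Lemma EC.3 and Hoeffding's inequality, it deviates by more than $0.005$ with probability at most $2\exp(-c2^{d-r})$. A union bound over test sets gives A-regularity with probability $1-o(1)$.

It remains to bound the total variation distance, which we do by the standard second-moment method. By (EC.2), $d\Lambda_\pm/d\Lambda_0=1\pm D$ for a function $D(s,K,Y)$ with $|D|\le1$ and mean zero under $\Lambda_0$. The likelihood ratio of one observation relative to B is $1+\xi(a,v)z_{f(a)}D$.

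Let $\omega\le1$ be the second moment of $D$ under $\Lambda_0$, and let $(\xi',f')$ be an independent copy of $(\xi,f)$. The chi-square divergence between the two sample laws satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac\omega M\sum_{a:f(a)=f'(a)}\ \sum_v\xi(a,v)\xi'(a,v)\Big)^I\le\Big(1+\frac{\cosh(I/M)^V-1}J\Big)^J,$$
where we used $1+x\le e^x$ and independence across rows.

If $I\le2^{5d/4}/20$, then $\cosh(I/M)^V\le\exp\big(I^2/(2J^2V)\big)\le e^{0.01}$. Hence $\chi^2<0.02$, and the total variation distance is below $1/2$. ∎

### EC.4.3. Proof of Part (b)

Put $\vartheta:=100\varepsilon\le1$ and $\delta':=\delta/\vartheta\in[2^{-d/4}/100,\ 1/100]$. We first treat accuracy $1/100$ with tolerance $\delta'$, and then dilute the population by the factor $\vartheta$.

Rows have $d$ bits, so $M=2^{2d-r}$. Choose the integer $r$ with $2/\sqrt{\delta'}\le2^r<4/\sqrt{\delta'}$, and set
$$U:=10^5/\delta',\qquad h:=2d,\qquad\lambda:=\frac1{8Uh},\qquad u_i:=Ui^2\quad(1\le i\le h).$$
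Then $2^r=O(2^{d/8})$, $U=O(2^{d/4})$, and
$$\lambda M\ge c\,(\delta')^{3/2}\,4^d/d\longrightarrow\infty.\tag{EC.3}$$
We reserve one feature as a flag, held at $+1$ until Step 5 and excluded from $\mathbb P_0$. The total of $2d-r+r2^{d-r}+1$ features is at most $2^d$.

**Step 1: the priors.** Let $\ell_1,\dots,\ell_h$ be the Lagrange basis polynomials for the nodes $u_1,\dots,u_h$, and define
$$w_i:=\ell_i(1)\,u_i^{-2}\,e^{\lambda(u_i-1)}.$$
Interpolating the polynomial $u^{n-2}$ and evaluating at $u=1$ gives
$$\sum_iw_i\,e^{-\lambda u_i}u_i^n=e^{-\lambda}\qquad(2\le n\le h+1).\tag{EC.4}$$
Since all nodes exceed $1$,
$$|\ell_i(1)|\le|\ell_i(0)|=\frac{2(h!)^2}{(h-i)!\,(h+i)!}=2\prod_{l=1}^i\Big(1-\frac i{h+l}\Big)\le2e^{-i^2/(2h)}.$$
As $\lambda u_i=i^2/(8h)$, it follows that $|w_i|\le2u_i^{-2}$. Hence
$$\sum_i|w_i|u_i\le4/U.\tag{EC.5}$$

Let $Z:=1+\sum_i|w_i|$. Under both priors, each stratum independently receives weight $1$ with probability $1/Z$, and weight $u_i$ with probability $|w_i|/Z$. Strata of weight greater than $1$ are *heavy*.

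A stratum is *split* if one fair coin gives all its points type $+1$ or all its points type $-1$. It is *pooled* if all its points have type $0$.

- Under A, a stratum is split if its weight is $1$, or is $u_i$ with $w_i<0$. Otherwise it is pooled.
- Under B, split and pooled are exchanged.

**Step 2: the samples are indistinguishable.** Suppose that each stratum of weight $u$ independently supplies a Poisson number of observations with mean $\lambda u$. Given the stratum and $s$, the remaining features have the same law under all types, so only $(s,K,Y)$ matters.

On the event that a stratum supplies $n$ observations, the laws of its data under A and B differ by
$$\frac{\lambda^n}{Z\,n!}\Big(e^{-\lambda}-\sum_iw_ie^{-\lambda u_i}u_i^n\Big)\Big(\tfrac12\Lambda_+^{\otimes n}+\tfrac12\Lambda_-^{\otimes n}-\Lambda_0^{\otimes n}\Big).$$
The last factor vanishes for $n\le1$ by (EC.2). The middle factor vanishes for $2\le n\le h+1$ by (EC.4). Since $\lambda u\le h/8$, the event $n>h+1$ has probability at most $(h/8)^h/h!\le(e/8)^h$. Summing over strata bounds the total variation distance by $4^d(e/8)^{2d}=o(1)$.

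Given the population, the total count is Poisson with mean $\lambda M\bar u\ge\lambda M$. Given also that count, the observations in random order are independent draws from the population. By (EC.3), the count is at least $\lambda M/2$ with probability $1-o(1)$, uniformly over populations. Keeping the first $n_0:=\lfloor\lambda M/2\rfloor$ observations shows that ordinary samples of size $n_0$ are also at distance $o(1)$.

**Step 3: regularity.** Let $\kappa:=\mathbb E_0[u\mathbf 1\{u>1\}]$. By (EC.5) and Markov's inequality, $\kappa\le\delta'/200$ with probability at least $0.99$. On this event, $\bar u\le1+\kappa\le1.01$.

Also by (EC.5), the prior mean of $G(x)$ is within $8/U<0.001$ of its ideal value, which is the split value under A and the pooled value under B. Moreover, $|G|\le Uh^2$. By Lemma EC.3 and Hoeffding's inequality, $\mathbb E_0[G\mid E]$ deviates from its mean by more than $0.005$ with probability at most
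$$2\exp\Big(-\frac{c\,2^{d-r}}{U^2h^4}\Big)\le2\exp\big(-c\,2^{3d/8}/d^4\big).$$
Take a union bound over the $e^{O(d^2)}$ test sets. With probability at least $0.9$, each prior gives a regular population with $\kappa\le\delta'/200$.

**Step 4: residual confounding.** We first record a stability estimate. For a finite measure on a cell, write
$$p=\int1,\qquad q=\int\mu(1,\cdot),\qquad \zeta=\int\mu(1,\cdot)\nu_1,\qquad \zeta'=\int\nu_1.$$
The cell's mass times the magnitude of its bias is $|p\zeta/q-\zeta'|$, taken to be zero when $p=0$. On the convex region $\{0\le\zeta\le q,\ q\ge p/10>0\}$, the partial derivatives of $p\zeta/q-\zeta'$ in $p,q,\zeta,\zeta'$ are bounded in magnitude by $1,10,10,1$. Consequently, replacing a portion of mass at most $\gamma$ by another of mass at most $\gamma$ changes the cell's contribution by at most $22\gamma$.

Under A, let $\pi^\circ$ read the row and treat everyone. Under B, let $\pi^\circ$ be the address tree that treats when $s=1$. These trees are optimal in regular populations.

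Reset every heavy stratum to weight $1$, with type $+1$ under A and type $0$ under B. The covariates are then uniform. Every refinement of $\pi^\circ$ now has bias at most $2\cdot4^{-r}$ under A, by Lemma EC.2. It has bias zero under B, because $\nu_1$ is constant on each leaf. Undoing the reset, applying the stability estimate, and dividing by $\bar u\ge1$ gives
$$\beta(\pi^\circ)\le2\cdot4^{-r}+22\kappa.\tag{EC.6}$$

**Step 5: dilution.** Give the population above total mass $\vartheta$. Put the remaining mass on one point $x_0$ with flag $-1$, where $\mu=1/2$ and $Y(0)=Y(1)=1/6$. All regrets are multiplied by $\vartheta$. Thus $\pi^\circ$ remains optimal, and regret $\varepsilon$ now corresponds to regret $1/100$ before dilution.

In any refinement of $\pi^\circ$, exactly one cell contains $x_0$. Each leaf of $\pi^\circ$ has $\mathbb P_0$-probability $2^{-d}$, so the rest of that cell has mass at most $\vartheta(2^{-d}+\kappa)$. The point $x_0$ alone has no bias. Using the stability estimate for this cell and (EC.6) for the others, we obtain for large $d$
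$$\beta(\pi^\circ)\le\vartheta\big(2\cdot4^{-r}+44\kappa+22\cdot2^{-d}\big)\le\vartheta\delta'\big(0.5+0.22+o(1)\big)\le\delta.$$
Hence Assumption 2 holds.

Finally, suppose that $I\le\lambda M/(200\vartheta)$. Observations at $x_0$ carry no information. The number of other observations is binomial with parameters $I$ and $\vartheta$ in every population. By Markov's inequality, it exceeds $n_0$ with probability at most $0.01$. By Step 2, the two sample laws are within distance $0.01+o(1)$.

The reduction to testing and (EC.3) now give
$$I^\star(d,\varepsilon,\delta)\ge\frac{\lambda M}{200\vartheta}\ge c\Big(\frac\delta\varepsilon\Big)^{3/2}\frac{4^d}{d\,\varepsilon}.\qquad∎$$

### EC.4.4. Proof of Part (a)

**Upper bound.** Apply Theorem 1 with $\pi=\pi^\circ$, $\alpha=0.01$, $m=\lceil d/2\rceil$, and
$$I=\Big\lceil c_1\Big(\frac{d2^d}{\varepsilon^2}+\frac{4^d}{d\varepsilon}\Big)\Big\rceil.$$
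We have $|\Pi_d|\le(2^d+2)^{2^{d+1}}$ and $\log(1/\varepsilon)\le2^d$. So for any fixed $c_1$, we have $t\le5d2^d$ once $d$ is large. Therefore
$$me^{m/2}(2^d\sqrt t+t)=O(d^{3/2}2^{1.87d})=o(4^d/d).$$
For a sufficiently large absolute constant $c_1$, the sampling error in (4) is at most $\varepsilon/2$. Adding $2\beta(\pi^\circ)\le\varepsilon/2$ gives regret at most $\varepsilon$.

**Lower bound.** Part (b) with $\delta=\varepsilon/4$ supplies the term $4^d/(d\varepsilon)$.

For the other term, we use the following classical result (Anthony and Bartlett 1999, Theorem 5.2). For $\varepsilon,\alpha<1/64$, agnostic learning of a class of VC dimension $D$ to excess error $\varepsilon$, with failure probability $\alpha$, requires at least $D/(320\varepsilon^2)$ examples. Its proof averages over a prior, so it also covers randomized algorithms.

Given a classification example $(X,Z)$ with $Z\in\{0,1\}$, draw $K$ by a fair coin and set $Y(k):=\mathbf 1[Z=k]$. This is a randomized trial, so Assumption 2 holds with $\delta=0$. Regret in this trial equals excess classification error.

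It remains to show that $\Pi_d$ has VC dimension at least $2^{d-1}(d-1)$. For each setting of the first $d-1$ features, take $d-1$ points on which $2^{d-1}$ of the remaining features realize all possible labelings. A tree that reads the first $d-1$ features and then one suitable further feature can label all these points arbitrarily.

This gives the term $d2^d/\varepsilon^2$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
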